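\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\subopt}{\sum_{a:\Delta_a>0}}

\title{Purely Private Multi-Armed Bandits from a Few Shuffled Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret of $(\eps,0)$-differentially private multi-armed bandits in the shuffle model when each user sends $d$ one-bit messages. For every $d\ge2$ and $\eps\le1$, the optimal distribution-dependent regret is
$\Theta\left(\subopt\left(\left(1+\frac1{\eps d}\right)\frac{\log T}{\Delta_a}+\frac{\log T}{\eps}\right)\right)$,
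where $T$ is the horizon and $\Delta_a$ is the gap of arm $a$. With a single message, the factor $1/\eps^2$ of the local model is known to be unavoidable. Thus a second bit lowers this factor to $1/\eps$, and $\Theta(1/\eps)$ one-bit messages are necessary and sufficient for the regret of the centralized model.
\end{abstract}

\section{Introduction}
In the \textit{multi-armed bandit (MAB)} problem, a server offers one of $k$ arms to each of $T$ users. A user who is offered arm $a$ has a Bernoulli reward with an unknown mean $\mu_a$. The server's regret is its expected loss of reward relative to always offering a best arm. In advertising, for instance, the reward records a click, which the user may wish to keep from the server.

\textit{Differential privacy (DP)}~\cite{dmns} formalizes this wish, and its cost depends on whom the users trust. In the \textit{centralized model} they trust the server, and privacy adds $k\log T/\eps$ to the regret. In the \textit{local model} they trust nobody, and privacy multiplies the regret by $1/\eps^2$. In the \textit{shuffle model}~\cite{prochlo,csuzz,efmrtt} they trust only a device that randomly permutes the messages of a batch of users. Tenenbaum, Kaplan, Mansour and Stemmer~\cite{tkms} introduced shuffle-model MAB and nearly recovered the centralized regret under $(\eps,\delta)$-DP. Their users do very little: in a large batch, each sends two one-bit messages, its reward and a noise bit.

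That mechanism needs $\delta>0$, since an all-zero output proves that all rewards were zero. Under \textit{pure} privacy, meaning $\delta=0$, the two extremes of communication are understood. With one message per user, shuffling gives nothing beyond the local model~\cite{bc}. With unrestricted communication, it gives the centralized regret~\cite{cz}. We ask: ``what regret is possible under pure privacy if each user still sends only two bits, and what is each further bit worth?'' Table~\ref{tab} gives the answer.

\begin{table}[h]
\centering
\caption{Distribution-dependent regret for $\eps\le1$ and a unique best arm, where $R_0=\subopt\frac{\log T}{\Delta_a}$.}
\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Privacy model}&\textbf{Messages per user}&\textbf{Regret}\\
\midrule
Centralized $(\eps,0)$&&$\Theta(R_0+k\log T/\eps)$~\cite{sajed,shariff}\\
Local $(\eps,0)$&unrestricted&$\Theta(R_0/\eps^2)$~\cite{ren}\\
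Shuffle $(\eps,\delta)$&two bits in large batches&$O(R_0+k\sqrt{\log(1/\delta)}\log T/\eps)$~\cite{tkms}\\
Shuffle $(\eps,0)$&one&$\Theta(R_0/\eps^2)$~\cite{bc,ren}\\
Shuffle $(\eps,0)$&unrestricted&$\Theta(R_0+k\log T/\eps)$~\cite{cz}\\
\textbf{Shuffle $(\eps,0)$ (ours)}&two bits&$\Theta(R_0/\eps)$\\
\textbf{Shuffle $(\eps,0)$ (ours)}&$d\ge2$ bits&$\Theta\big((1+\frac1{\eps d})R_0+k\log T/\eps\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
Throughout, $\eps\in(0,1]$ and $\Gamma=1+\frac1{\eps d}$. All hidden constants are absolute. We have not optimized them, and some are large.

We give an algorithm, \textit{Modular Arm Elimination (Mod-AE)}, with regret $O\big(\subopt(\Gamma/\Delta_a+1/\eps)\log T\big)$ for every $d\ge2$ (Theorem~\ref{thm:upper}). Most of its users send a decoy whose bits are all equal, and the server cancels the decoys by counting the ones modulo a small number. With two bits, it just records the parity of each batch of $\Theta(1/\eps)$ users.

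We then prove a lower bound that matches up to a constant factor, simultaneously in $d$, $\eps$ and the gaps (Theorem~\ref{thm:lower}). Its main ingredient is a statement about sums of independent variables in $\{0,\ldots,d\}$. If we change their probabilities by factors of $1\pm\eta$ and preserve their means, then the sum moves by $O(\eta d)$ in total variation, however many summands there are (Lemma~\ref{lem:tv}).

Two further results complete the picture for two bits. No constant amount of communication improves on the factor $1/\eps$, even with longer messages (Proposition~\ref{prop:long}). Also, the gain depends on the server's freedom to use many batches, which is part of the model of~\cite{tkms}. A single shuffle of two-bit reports needs as many users as the local model does to detect a small gap (Proposition~\ref{prop:one}).

\subsection{Related work}
Chowdhury and Zhou~\cite{cz} obtained the centralized regret under pure shuffle privacy using a protocol of Cheu and Yan~\cite{cy}, whose communication grows polynomially with the batch size $m$. Ghazi et al.~\cite{ggkmpv} gave a pure summation protocol with $O(\log m/\eps)$ one-bit messages. Ghazi, Kumar and Manurangsi~\cite{gkm} reached the optimal error $O(1/\eps)$ with $\tilde O(\log m/\eps)$ messages in expectation. The former paper also shows that error $m^{1/2-\Omega(1)}$ requires $\Omega_\eps(\sqrt{\log m})$ bits. This does not bound the regret, because a bandit algorithm can tolerate error $\sqrt m$ and chooses $m$ itself.

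We take three ideas from~\cite{ggkmpv}: mixing nearly balanced reports with input-independent ones, reducing the privacy proof to users with equal inputs, and deducing from pure privacy a bound on a ratio of moment generating functions. Modular sums in anonymous communication go back to Ishai et al.~\cite{ikos}. Refining an estimate from phases at doubling frequencies follows Kitaev~\cite{kitaev}, and we use arm elimination as in~\cite{emm,tkms}. The pigeonhole step of our lower bound is classical (see~\cite{dgs}), and we use it in the way that such arguments are used for proximity in integer programming~\cite{ew}. For other structural results on sums of bounded integer variables, see~\cite{ddost,dks}.

\section{Background and preliminaries}
\subsection{Shuffle-model privacy}
Each of $m$ users applies a randomized encoder to its input bit, independently of the others. The server receives all the resulting messages in a uniformly random order. The mechanism is \textit{$(\eps,0)$-shuffle differentially private (SDP)} if changing one input changes the probability of each shuffled output by a factor of at most $e^\eps$.

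In a \textit{$d$-bit mechanism}, each user sends exactly $d$ messages from $\{0,1\}$. The number of messages is fixed in advance, as in~\cite{ggkmpv} and in the mechanism of~\cite{tkms}. A smaller fixed number can be padded with zeros. User $i$'s report is then described by its number of ones $X_i\in\{0,\ldots,d\}$, and the shuffled output is equivalent to $H=\sum_iX_i$. Longer messages and variable numbers of messages are considered in Proposition~\ref{prop:long}.

\subsection{Shuffle-model MAB}
We use the model of~\cite{tkms}. Based on its past observations and its own coins, the server repeatedly chooses an arm, a batch size and a mechanism. A batch of new users pulls the arm, and the server sees the shuffled encoding of their rewards. The process stops after $T$ pulls. We call the algorithm a \textit{$d$-bit $(\eps,0)$-SDP algorithm} if every mechanism that it can choose is a $d$-bit $(\eps,0)$-SDP mechanism.

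Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and let $N_a$ be the number of pulls of arm $a$. The regret is $R(T)=\sum_a\Delta_a\E[N_a]$. We assume $2\le k\le T$.

\subsection{Concentration and divergence bounds}
Let $\bar Z$ be the average of $L$ independent complex variables of modulus $1$. Hoeffding's inequality for the real and imaginary parts gives
\begin{equation}\label{eq:hoeffding}
\Pr\left(|\bar Z-\E\bar Z|>s\right)\le4e^{-Ls^2/4}.
\end{equation}
We write $\|\cdot\|_1$ for the sum of the absolute values of the masses of a signed measure, or of the coefficients of a Laurent polynomial. We use the chain rule, data processing and Pinsker's inequality for the KL divergence, and the bound $\KL(P\|Q)\le\sum_x(P(x)-Q(x))^2/Q(x)$. We also use the Bretagnolle--Huber inequality~\cite[Theorem 14.2]{ls}: for every event $F$,
\begin{equation}\label{eq:bh}
P(F)+Q(F^c)\ge\tfrac12e^{-\KL(P\|Q)}.
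\end{equation}

\section{Purely private MAB with $d$ bits per user}
The algorithm is built on the following family of mechanisms, constructed in Appendix~\ref{app:mech}.

\begin{lemma}\label{lem:mech}
There is an absolute constant $c_0\in(0,1]$ such that for each integer $1\le q\le1/\eps$ there is a $2q$-bit $(\eps,0)$-SDP mechanism $M_q$ for $m_q=\lceil64q/\eps\rceil$ users with the following property. Its analyzer outputs a complex number of modulus $1$. On iid $\mathrm{Bernoulli}(\mu)$ inputs, the expected output is a known polynomial $\psi_q(\mu)$, and
\[
|\psi_q(\mu)-\psi_q(\nu)|\ge c_0q|\mu-\nu|\qquad\text{for all }\mu,\nu\in[0,1]\text{ with }|\mu-\nu|\le1/q.
\]
\end{lemma}

Informally, $O(q/\eps)$ users measure the mean to within $1/q$. In the local model this takes $q^2/\eps^2$ users. However, $\psi_q$ winds around the origin $\Theta(q)$ times when $q$ is large. The measurement is therefore useful only if the mean is already confined to an interval of length $1/q$.

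\subsection{Algorithm outline}
Mod-AE keeps a confidence interval for each viable arm and halves its length in each phase. The interval from one phase resolves the ambiguity of the measurements in the next. This lets $q$ double until it reaches $q^*=\min\{\lfloor d/2\rfloor,\lfloor1/\eps\rfloor\}$. From then on the batch size is fixed, and only the number of batches grows.

\medskip
\begin{algorithm}[H]
\caption{Mod-AE (Modular Arm Elimination)}
\textbf{Input:} privacy parameter $\eps$, number of bits $d\ge2$, horizon $T$.\\
\textbf{Initialize:} $V\gets[k]$, and $J_a\gets[0,1]$ for every arm $a$\;
\For{phase $t\gets1,2,\ldots$, stopping as soon as $T$ pulls have been made}{
 $q_t\gets\min\{2^{t-1},q^*\}$ and $L_t\gets\lceil256\cdot4^t\log T/(c_0q_t)^2\rceil$\;
 \For{arm $a\in V$}{
  Run $M_{q_t}$ on $L_t$ separate batches of $m_{q_t}$ new users who pull $a$, and let $\bar Z_a^t$ be the average output\;
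  Let $\hat\mu_a^t$ minimize $|\psi_{q_t}(\mu)-\bar Z_a^t|$ over $\mu\in J_a$\;
  $J_a\gets[\hat\mu_a^t-2^{-t-1},\,\hat\mu_a^t+2^{-t-1}]\cap[0,1]$\;
 }
 Remove from $V$ every arm $a$ with $\max J_a<\max_{a'\in V}\min J_{a'}$\;
}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:upper}
For every $d\ge2$, Mod-AE is a $d$-bit $(\eps,0)$-SDP algorithm. Its distribution-dependent regret is $O\big(\subopt\big(\frac{\Gamma}{\Delta_a}+\frac1\eps\big)\log T\big)$, and its distribution-independent regret is $O\big(\sqrt{\Gamma kT\log T}+\frac{k\log T}\eps\big)$.
\end{theorem}
\begin{proof}
The claims on privacy and communication follow from Lemma~\ref{lem:mech}, since $2q_t\le d$ and $q_t\le1/\eps$.

For each arm $a$ and each $t\le T$, draw in advance the $L_t$ outputs that phase $t$ would use. The \textit{clean event} is that $|\bar Z_a^t-\psi_{q_t}(\mu_a)|\le c_0q_t2^{-t-2}$ for all such $a$ and $t$. By~\eqref{eq:hoeffding} it fails with probability at most $4kT\cdot T^{-4}\le4T^{-2}$, so its failure contributes at most $4/T$ to the regret. Assume from now on that it holds.

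We show by induction that $\mu_a\in J_a$ at all times. At the start of phase $t$, the interval $J_a$ has length at most $2^{1-t}\le1/q_t$ and contains both $\mu_a$ and $\hat\mu_a^t$. Hence
\[
c_0q_t|\hat\mu_a^t-\mu_a|\le|\psi_{q_t}(\hat\mu_a^t)-\psi_{q_t}(\mu_a)|\le2|\bar Z_a^t-\psi_{q_t}(\mu_a)|\le c_0q_t2^{-t-1},
\]
where the first step is Lemma~\ref{lem:mech} and the second uses the choice of $\hat\mu_a^t$. This completes the induction.

It follows that a best arm is never removed, and that an arm which survives phase $t$ has $\Delta_a\le2^{1-t}$. So a suboptimal arm is pulled only in phases with $2^t\le4/\Delta_a$. In phase $t$ it is pulled at most
\[
L_tm_{q_t}=O\left(\frac{4^t\log T}{\eps q_t}\right)=O\left(\frac{\log T}{\eps}\left(2^t+\frac{4^t}{q^*}\right)\right)
\]
times. Summing over these phases and using $1/(\eps q^*)\le3\Gamma$, we get
\begin{equation}\label{eq:perarm}
\Delta_aN_a=O\left(\frac{\log T}\eps+\frac{\Gamma\log T}{\Delta_a}\right).
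\end{equation}
The first bound follows by summing over the arms. For the second, let $\gamma=\sqrt{\Gamma k\log T/T}$. The arms with $\Delta_a<\gamma$ cost at most $T\gamma$ in total, and we apply~\eqref{eq:perarm} to the rest.
\end{proof}

\begin{corollary}
With two one-bit messages per user, Mod-AE has regret $O\big(\frac1\eps\subopt\frac{\log T}{\Delta_a}\big)$. With $\lceil2/\eps\rceil$ such messages, it has the regret of the centralized model up to a constant factor.
\end{corollary}

\section{A matching lower bound}
An algorithm is \textit{consistent} if on every instance its regret is $o(T^\alpha)$ for all $\alpha>0$.

\begin{theorem}\label{thm:lower}
Every consistent $d$-bit $(\eps,0)$-SDP algorithm satisfies, on every instance with means in $[\frac14,\frac34]$,
\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}=\Omega\left(\subopt\left(\frac\Gamma{\Delta_a}+\frac1\eps\right)\right).
\]
Moreover, for each $T$, every $d$-bit $(\eps,0)$-SDP algorithm has regret $\Omega(\min\{T,\sqrt{\Gamma kT}\})$ on some instance. Both bounds hold even if users in one batch may pull different arms and use different encoders.
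\end{theorem}

\subsection{Proof outline}
We bound the information that a batch carries about a small change in the mean of an arm. This change perturbs the distribution of each report $X_i$, and we split the perturbation in two. The first part accounts for the change in $\E X_i$. Pure privacy forces this part to be small for each user separately. The second part preserves $\E X_i$. It can be large for each user, and it can carry information, for example through residues of $H$. We show that it moves the distribution of $H$ by an amount that does not grow with the batch size.

\subsection{Sums of bounded integer variables}
\begin{lemma}\label{lem:chow}
Let $w_1,\ldots,w_m$ be integers in $[-d,d]$, let $\xi_1,\ldots,\xi_m$ be independent uniform signs, and let $f:\mathbb Z\to[-1,1]$. Put $c_i=\E\big[\xi_if(\sum_jw_j\xi_j)\big]$. Then there is a real $\beta$ with $\sum_i|c_i-\beta w_i|\le360d$.
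\end{lemma}
\begin{proof}
If $w_i=0$ then $c_i=0$, and negating $w_i$ negates $c_i$. So we may assume that $m\ge1$ and all $w_i\in\{1,\ldots,d\}$. Let $x$ range over the distinct weights. Let $n_x$ be the number of indices of weight $x$, let $Y_x$ be the sum of their signs, and let $c(x)$ be their common value of $c_i$. Bessel's inequality gives $\sum_xn_xc(x)^2\le1$.

\textit{Step 1: $c$ nearly respects the linear relations among the weights.} We claim that every integer vector $r$ with $\sum_xxr_x=0$ satisfies
\begin{equation}\label{eq:rel}
\Big|\sum_xr_xc(x)\Big|\le45\lambda,\qquad\text{where }\lambda=\sum_x\lambda_x\text{ and }\lambda_x=r_x^2/n_x.
\end{equation}
By Cauchy--Schwarz the left side is at most $\sqrt\lambda$, so assume $\lambda\le1$.

Let $\alpha_x$ and $\alpha_x'$ be the laws of $Y_x$ and $Y_x+2r_x$, and define the signed measure $\gamma_x(y)=(1+2r_xy/n_x)\alpha_x(y)$. Fix $x$ and drop it from the notation. Represent the point $y=2j-n$ by $z^j$, and put $G=(1+z)/2$. Then $\alpha'=z^rG^n$ and $\gamma=G^n+r(z-1)G^{n-1}$, so
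\[
\alpha'-\gamma=\big(z^r-1-r(z-1)\big)G^n+\tfrac r2(z-1)^2G^{n-1}.
\]
The quotient $(z^r-1-r(z-1))/(z-1)^2$ is a Laurent polynomial whose coefficients are nonnegative and sum to $r(r-1)/2\le r^2$. Furthermore,
\[
\|(z-1)^2G^{n-1}\|_1=4\,\E\big|\E[\zeta_1\zeta_2\mid\zeta_1+\cdots+\zeta_{n+1}]\big|\le4\binom{n+1}2^{-1/2}\le\frac6n,
\]
where the $\zeta_i$ are independent uniform signs. The middle step holds because the conditional expectation is the average of the orthonormal variables $\zeta_i\zeta_j$, $i<j$. Hence $\|\alpha_x'-\gamma_x\|_1\le9\lambda_x$.

Since $\E(2r_xY_x/n_x)^2=4\lambda_x$, we have $\|\gamma_x\|_1\le\sqrt{1+4\lambda_x}\le e^{2\lambda_x}$. Replacing one factor at a time gives $\|\bigotimes_x\alpha_x'-\bigotimes_x\gamma_x\|_1\le9\lambda e^{2\lambda}$. The terms of degree at least two in $\prod_x(1+2r_xY_x/n_x)$ are orthogonal, and their sum has second moment $\prod_x(1+4\lambda_x)-1-4\lambda\le8\lambda^2e^{4\lambda}$. Therefore
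\[
\Big\|\bigotimes_x\alpha_x'-\Big(1+\sum_x\frac{2r_xy_x}{n_x}\Big)\bigotimes_x\alpha_x\Big\|_1\le12\lambda e^{2\lambda}\le90\lambda.
\]
Integrate $f(\sum_xxy_x)$ against this difference. Because $\sum_xxr_x=0$, its integrals against $\bigotimes_x\alpha_x'$ and $\bigotimes_x\alpha_x$ cancel. What remains is $-2\sum_xr_xc(x)$, which proves~\eqref{eq:rel}.

\textit{Step 2: a large deviation from linearity would violate a relation.} Let $u_x=n_x(c(x)-\beta x)$, with $\beta$ chosen so that $\sum_xu_x=0$. Suppose that $\sum_x|u_x|>360d$. Then the positive and the negative parts of $u$ each have mass more than $180d$. Form one list with $\lfloor|u_x|/90\rfloor$ copies of each $x$ with $u_x>0$, and another in the same way from the $x$ with $u_x<0$. There are at most $d$ distinct weights, so each list has at least $2d-d=d$ entries. Keep $d$ entries of each.

The two lists have nonempty sublists with equal sums. To see this, match each of the $d+1$ prefix sums of the list with the smaller total to the first prefix sum of the other list that is at least as large. The excess lies in $\{0,\ldots,d-1\}$, so two excesses coincide, and subtracting gives the sublists.

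We obtain a nonzero integer vector $r$ with $\sum_xxr_x=0$ and $r_xu_x\ge90r_x^2$ for all $x$. Then $\sum_xr_xc(x)=\sum_xr_xu_x/n_x\ge90\lambda>0$, contradicting~\eqref{eq:rel}.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $0<\eta\le\frac12$. For $i\in[m]$, let $P_i$ and $P_i'$ be distributions on $\{0,\ldots,d\}$ with the same mean and with $|P_i'-P_i|\le\eta P_i$ pointwise. Then
$\|P_1*\cdots*P_m-P_1'*\cdots*P_m'\|_1=O(\eta d)$.
\end{lemma}
\begin{proof}
Fix $f:\mathbb Z\to[-1,1]$. For $s\in[0,1]$, let $P_i^s=P_i+s(P_i'-P_i)$, and let $F(s)$ be the mean of $f$ under $P_1^s*\cdots*P_m^s$. It suffices to show that $|F'(s)|=O(\eta d)$.

Since $P_i^s\ge P_i/2$, the two measures $P_i^s\pm(P_i'-P_i)/(2\eta)$ are probability distributions, and they have the same mean. Draw $X_i^+$ and $X_i^-$ from them, and draw a uniform sign $\xi_i$, all independently. Then $X_i^{\xi_i}$ has law $P_i^s$. Put
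\[
w_i=X_i^+-X_i^-,\qquad c_i=\E\Big[\xi_if\Big(\sum_jX_j^{\xi_j}\Big)\,\Big|\,X^+,X^-\Big].
\]
The product rule gives $F'(s)=2\eta\,\E\sum_ic_i$. Given $X^+$ and $X^-$, the sum inside $f$ equals $\frac12\sum_jw_j\xi_j$ plus a constant. So Lemma~\ref{lem:chow} applies and gives a random $\beta$.

Let $A=\sum_iw_i$, $W=\sum_iw_i^2$ and $v=\E W$. The $w_i$ are independent with mean zero, so $\E A^2=v$. We have $\sum_ic_i^2\le1$, and at most $W$ of the $c_i$ are nonzero, so $|\sum_ic_i|\le\sqrt W$. This settles the case $v\le d^2$.

Suppose $v>d^2$. As $\mathrm{Var}\,W\le d^2v$, the event $W<v/2$ has probability at most $4d^2/v$. It contributes at most $4d^2/\sqrt v\le4d$ to $\E|\sum_ic_i|$. In general,
\[
|\beta|W\le\Big|\sum_iw_ic_i\Big|+d\sum_i|c_i-\beta w_i|\le\sqrt W+360d^2.
\]
So on the event $W\ge v/2$ we have $|\beta|=O(d/\sqrt v)$, and
$|\sum_ic_i|\le360d+|\beta A|=O(d+d|A|/\sqrt v)$. Since $\E|A|\le\sqrt v$, this event also contributes $O(d)$.
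\end{proof}

\subsection{The information in one batch}
\begin{lemma}\label{lem:kl}
Run a $d$-bit $(\eps,0)$-SDP mechanism on independent Bernoulli inputs. Let $\mu,\nu\in[\frac18,\frac78]$ and $\Delta=|\mu-\nu|>0$. Let $\mathcal H_\mu$ and $\mathcal H_\nu$ be the laws of $H$ when $n$ designated users have mean $\mu$ and $\nu$ respectively, the other means being fixed. Then
\[
\KL(\mathcal H_\mu\|\mathcal H_\nu)=O\big(n\min\{\Delta^2,\ \eps\Delta,\ \eps d\Delta^2\}\big).
\]
\end{lemma}
\begin{proof}
The first bound is data processing. For the second, fix a user and let $K_x$ be the law of $H$ given that its input is $x$. Privacy gives $|K_1-K_0|\le2\eps\min\{K_0,K_1\}$. So moving this user's mean from $\mu$ to $\nu$ changes each probability by a factor of at most $1+2\eps\Delta$. Hence $\mathcal H_\mu$ and $\mathcal H_\nu$ have the same support, on which $\ell=\log(\mathcal H_\mu/\mathcal H_\nu)$ satisfies
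\begin{equation}\label{eq:ell}
|\ell|\le2n\eps\Delta.
\end{equation}
This proves the second bound, and also the third when $\Delta>1/48$. Assume $\Delta\le1/48$.

\textit{Step 1: splitting the perturbation of one user.} Fix a designated user, and let $P_x$ be the law of its report on input $x$. Write $P_\mu=(1-\mu)P_0+\mu P_1$, and let $g=(P_1-P_0)/P_\mu$ on the support of $P_\mu$. In this step, expectations are over $X\sim P_\mu$. We have $|g|\le8$, $\E g=0$ and $P_\nu=(1+(\nu-\mu)g)P_\mu$.

The expectation of $e^{tH}$ is a product over the users. By privacy, the moment generating functions of $P_0$ and $P_1$ are therefore within a factor $e^\eps$ of each other. Thus
\begin{equation}\label{eq:mgf}
|\E[ge^{tX}]|\le2\eps\,\E e^{tX}\qquad\text{for all real }t.
\end{equation}
Let $Y=X-\E X$, $\sigma^2=\E Y^2$ and $\kappa=\E[gX]$. For $0\le t\le1/d$ we have $|e^{tY}-1-tY|\le t^2Y^2$ and $e^{tY}\le3$. So~\eqref{eq:mgf} gives
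\begin{equation}\label{eq:tilt}
t|\kappa|\le6\eps+8t^2\sigma^2\qquad\text{for }0\le t\le1/d.
\end{equation}
We claim that there is a function $h$ of $X$ with
\begin{equation}\label{eq:h}
\E h=0,\qquad\E[hX]=\kappa,\qquad|h|\le16,\qquad\E h^2\le192\eps d.
\end{equation}
If $\kappa=0$, take $h=0$. If $0<|\kappa|\le16\sigma^2/d$, then~\eqref{eq:tilt} with $t=|\kappa|/(16\sigma^2)$ gives $\kappa^2/\sigma^2\le192\eps$, and $h=\kappa Y/\sigma^2$ satisfies~\eqref{eq:h}.

If $|\kappa|>16\sigma^2/d$, then~\eqref{eq:tilt} with $t=1/d$ gives $|\kappa|\le12\eps d$. Let $x_0$ be a median of $X$ in its support, and let $\tau=\E|X-x_0|$. Put $s(x)=\mathrm{sign}(x-x_0)$ for $x\ne x_0$, and choose $s(x_0)\in[-1,1]$ so that $\E s=0$. Then $\E[sX]=\tau$ and $|\kappa|\le8\tau$. Also $\E s^2\le2\Pr(X\ne x_0)\le2\tau$, since $X$ is an integer. So $h=\kappa s/\tau$ has $|h|\le8$ and $\E h^2\le2\kappa^2/\tau\le16|\kappa|\le192\eps d$. This proves the claim.

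\textit{Step 2: an intermediate distribution.} For each designated user, define
\[
P'=\big(1+(\nu-\mu)(g-h)\big)P_\mu.
\]
By~\eqref{eq:h}, this is a distribution with the same mean as $P_\mu$, and $|P'-P_\mu|\le24\Delta P_\mu\le P_\mu/2$. Since $P_\nu\ge P_\mu/2$, we also have $\KL(P'\|P_\nu)\le2\Delta^2\E h^2$.

Let $\mathcal H'$ be the law of $H$ when each designated user draws its report from its $P'$. It has the same support as $\mathcal H_\mu$. Lemma~\ref{lem:tv} gives $\|\mathcal H_\mu-\mathcal H'\|_1=O(d\Delta)$, and data processing gives $\KL(\mathcal H'\|\mathcal H_\nu)=O(n\eps d\Delta^2)$. By~\eqref{eq:ell},
\begin{align*}
\KL(\mathcal H_\mu\|\mathcal H_\nu)=\E_{\mathcal H_\mu}\ell
&\le\E_{\mathcal H'}\ell+2n\eps\Delta\|\mathcal H_\mu-\mathcal H'\|_1\\
&=\KL(\mathcal H'\|\mathcal H_\nu)-\KL(\mathcal H'\|\mathcal H_\mu)+O(n\eps d\Delta^2)\le O(n\eps d\Delta^2).\qedhere
\end{align*}
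\end{proof}

\subsection{From information to regret}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the standard change of measure~\cite[Chapters 15 and 16]{ls}. Take two instances with means in $[\frac18,\frac78]$ that differ only in arm $a$, by $\Delta$. Let $\mathbb P,\mathbb P'$ be the laws of the server's view, and let $R,R'$ be the regrets. The view includes the server's coins, so it determines all pulls. The chain rule over the batches and Lemma~\ref{lem:kl} give
\begin{equation}\label{eq:chain}
\KL(\mathbb P\|\mathbb P')=O\big(\E_{\mathbb P}[N_a]\min\{\Delta^2,\eps\Delta,\eps d\Delta^2\}\big).
\end{equation}

For the first claim, let $a$ be suboptimal and put $\gamma=\min\{\Delta_a,\frac18\}$. Raise $\mu_a$ to $\mu^*+\gamma$, so that $\Delta\le2\Delta_a$. Applying~\eqref{eq:bh} to the event $N_a\ge T/2$ gives $R+R'\ge\frac{\gamma T}4e^{-\KL(\mathbb P\|\mathbb P')}$. Consistency then forces $\KL(\mathbb P\|\mathbb P')\ge(1-o(1))\log T$. By~\eqref{eq:chain},
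\[
\liminf_{T\to\infty}\frac{\Delta_a\E[N_a]}{\log T}=\Omega\left(\frac1{\Delta_a}+\frac1\eps+\frac1{\eps d\Delta_a}\right),
\]
and we sum over $a$.

For the second claim, put $\gamma=\min\{\frac18,\sqrt{\Gamma k/T}\}$. In the first instance, arm $1$ has mean $\frac12+\gamma$ and the others have mean $\frac12$. Some arm $a\ne1$ has $\E[N_a]\le T/(k-1)$, and the second instance raises its mean to $\frac12+2\gamma$. Since $\min\{1,\eps d\}\le2/\Gamma$, the divergence in~\eqref{eq:chain} is $O(1)$. Applying~\eqref{eq:bh} to the event $N_1\le T/2$ gives $R+R'=\Omega(\gamma T)$.
\end{proof}

\subsection{Longer messages and larger batches}
The two-bit algorithm is optimal, up to a constant factor, among all algorithms with constant communication. The next statement also covers a variable but bounded number of messages. We pad each report with a new blank symbol, and the total number of blanks is determined by the rest of the output.

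\begin{proposition}\label{prop:long}
Suppose each user sends $d$ messages of $b\ge1$ bits each, and let $B=db$. Every consistent $(\eps,0)$-SDP algorithm satisfies $\liminf_{T\to\infty}R(T)/\log T=\Omega\big(\frac{1}{11^B\eps}\subopt\frac1{\Delta_a}\big)$ on every instance with means in $[\frac14,\frac34]$.
\end{proposition}
\begin{proof}
List a user's messages in random order, so that its laws $P_0,P_1$ are symmetric distributions on $d$-tuples. Let $D(z)=\sum_y(P_1-P_0)(y)z_{y_1}\cdots z_{y_d}$, with one variable for each possible message. The argument for~\eqref{eq:mgf} gives $|D(z)|\le2\eps$ when all coordinates of $z$ are in $[0,1]$. Writing $\mathbf e_y$ for the unit vectors, the polarization identity gives
\[
|(P_1-P_0)(y)|=\frac1{d!}\Big|\sum_{S\subseteq[d]}(-1)^{d-|S|}D\Big(\sum_{j\in S}\mathbf e_{y_j}\Big)\Big|\le\frac{2^d\cdot2\eps d^d}{d!}\le2\eps(2e)^d.
\]
There are $2^B$ tuples, so $\|P_1-P_0\|_1\le2\eps\cdot11^B$. For $\mu,\nu\in[\frac18,\frac78]$ we get $\KL(P_\mu\|P_\nu)\le8\Delta^2\|P_1-P_0\|_1=O(11^B\eps\Delta^2)$. By data processing, this bound can replace Lemma~\ref{lem:kl} in the proof of Theorem~\ref{thm:lower}.
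\end{proof}

Finally, the many small batches of Mod-AE cannot be replaced by one large batch, whatever two-bit encoder is used.

\begin{proposition}\label{prop:one}
In Lemma~\ref{lem:kl}, if $d=2$ then $\|\mathcal H_\mu-\mathcal H_\nu\|_1=O(\Delta+\eps\Delta\sqrt n)$.
\end{proposition}
Thus, for $\Delta$ below an absolute constant, one batch needs $\Omega(1/(\eps^2\Delta^2))$ users to distinguish the means $\frac12$ and $\frac12+\Delta$ with constant advantage. In contrast, $O(1/\Delta^2)$ runs of $M_1$ do so with $O(1/(\eps\Delta^2))$ users in total.
\begin{proof}
By the triangle inequality we may assume $\Delta\le1/300$. We use the notation of the proof of Lemma~\ref{lem:kl}, and put $D=P_1-P_0$ and $\theta=1-\max_xP_\mu(x)$. If $\theta=0$, take $h=0$. Otherwise, $\sigma^2\ge\theta/4$ and $|\kappa|\le16\theta$, so $h=\kappa Y/\sigma^2$ has $|h|\le128$.

We show that $|\kappa|\le22\eps\sqrt\theta$. Letting $t\to\pm\infty$ in~\eqref{eq:mgf} gives $|D(x)|\le2\eps P_\mu(x)$ for $x\in\{0,2\}$. If $1$ is a mode of $P_\mu$, then $|\kappa|=|D(2)-D(0)|\le2\eps\theta$. Otherwise, by symmetry, assume that $0$ is a mode. Taking $e^t=z=2/\sqrt\theta$ in~\eqref{eq:mgf} gives $|D(1)(z-1)+D(2)(z^2-1)|\le10\eps$. As $|D(2)|z^2\le8\eps$ and $z-1\ge1/\sqrt\theta$, we get $|D(1)|\le18\eps\sqrt\theta$. So $|\kappa|=|D(1)+2D(2)|\le22\eps\sqrt\theta$.

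Hence $\E h^2=\kappa^2/\sigma^2=O(\eps^2)$. Define $\mathcal H'$ from this $h$ as before, which is possible since $\Delta|g-h|\le\frac12$. Then $\|\mathcal H_\mu-\mathcal H'\|_1=O(\Delta)$ by Lemma~\ref{lem:tv}, and $\|\mathcal H'-\mathcal H_\nu\|_1=O(\eps\Delta\sqrt n)$ by Pinsker's inequality.
\end{proof}

\section{Conclusion and future work}
Under pure shuffle privacy, the multiplicative cost in the regret is $\Theta(1/\eps^2)$ with one message and $\Theta(1+1/(\eps d))$ with $d\ge2$ one-bit messages. Our distribution-dependent bounds match up to constants. The leading terms of the distribution-independent bounds differ by the usual factor $\sqrt{\log T}$ of arm elimination.

We have not determined the trade-off for larger alphabets beyond the case of constant communication. In particular, we do not know whether two messages of unbounded length can improve on the factor $1/\eps$. It would also be interesting to reduce the constants, and to extend the modular mechanism to contextual bandits.

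\appendix
\section{A modular mechanism for the shuffle model}\label{app:mech}
We construct $M_q$ and prove Lemma~\ref{lem:mech}. About $q^2$ users of the batch report a noisy input, and the rest send decoys. Modulo $Q=\max\{q,2\}$, a decoy counts as $0$ and a report counts as its noisy input.

\medskip
\begin{algorithm}[H]
\caption{The mechanism $M_q$ for $m=\lceil64q/\eps\rceil$ users}
$\rho\gets\eps q/64$, \ $Q\gets\max\{q,2\}$, \ $\omega\gets e^{2\pi\mathrm i/Q}$\;
\textbf{Encoder}, on input $x\in\{0,1\}$:\\
\quad With probability $1-\rho$, draw $X$ uniformly from $\{0,2q\}$\;
\quad Otherwise, let $y=x$ with probability $\frac34$ and $y=1-x$ with probability $\frac14$, and set $X\gets q+y$ if $q\ge2$, or $X\gets2-y$ if $q=1$\;
\quad Send $X$ ones and $2q-X$ zeros\;
\textbf{Analyzer:} count the number $H$ of ones, and return $\omega^H$\;
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:mech}]
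We prove privacy first and then the bound on $\psi_q$. Note that $\rho\le1/64$.

\textit{Privacy.} For Laurent polynomials, $|\cdot|$ and $\preceq$ denote the coefficientwise absolute value and order. On input $x$, the generating function of $X-q$ is
\[
P_x=(1-\rho)U+\rho G,\qquad\text{where }U=\tfrac12(z^{-q}+z^q)\text{ and }G=1-p+pz.
\]
Here $p=\frac14$ for one input and $p=\frac34$ for the other, so $P_1-P_0=\pm\frac\rho2(z-1)$. We claim that for both values of $p$ and every $l\ge1$,
\begin{equation}\label{eq:binom}
|(z-1)G^{l-1}|\preceq\frac{11q}lG^l+\frac{16}qUG^{l-1}.
\end{equation}

Let $b_l$ be the mass function of $\mathrm{Binomial}(l,p)$. Fix $0\le j\le l$ and put $u=j-lp$. The coefficient of $z^j$ on the left of~\eqref{eq:binom} is
\begin{equation}\label{eq:coef}
|b_{l-1}(j-1)-b_{l-1}(j)|=\frac{|u|}{lp(1-p)}\,b_l(j).
\end{equation}
If $|u|<2q$, this is at most $\frac{11q}lb_l(j)$, since $p(1-p)=\frac3{16}$.

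Suppose $u\ge2q$. Then $b_{l-1}(j-1)=(1+\frac u{lp})b_l(j)$, and for $j-q\le i\le j-1$,
\[
\frac{b_{l-1}(i-1)}{b_{l-1}(i)}=1+\frac{i-lp}{(l-i)p}\ge1+\frac u{2lp}.
\]
So for $s\in\{q,q+1\}$ we have $b_{l-1}(j-s)\ge(1+\frac u{2lp})^sb_l(j)\ge\frac{qu}{2lp}b_l(j)$. Hence~\eqref{eq:coef} is at most $\frac8qb_{l-1}(j-s)$, and in particular at most $\frac8qb_{l-1}(j-q)$. If $u\le-2q$, apply the case $s=q+1$ to $l-j$ and $1-p$. This bounds~\eqref{eq:coef} by $\frac8qb_{l-1}(j+q)$. The coefficient of $z^j$ in $\frac{16}qUG^{l-1}$ is $\frac8q(b_{l-1}(j-q)+b_{l-1}(j+q))$, so~\eqref{eq:binom} follows.

Now let $P$ be $P_0$ or $P_1$, and let $n\ge m/2$. Then
\begin{align*}
|(P_1-P_0)P^{n-1}|&\preceq\frac\rho2\sum_{l=1}^n\binom{n-1}{l-1}\rho^{l-1}\big((1-\rho)U\big)^{n-l}\,|(z-1)G^{l-1}|\\
&\preceq\frac{11q}{2n}P^n+\frac{8\rho}qUP^{n-1}
\preceq\left(\frac{11q}m+\frac{16\rho}q\right)P^n\preceq\frac\eps2P^n.
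\end{align*}
The first step expands $P^{n-1}$. The second uses~\eqref{eq:binom} and $\frac1l\binom{n-1}{l-1}=\frac1n\binom nl$. The third uses $U\preceq2P$, and the last substitutes the values of $m$ and $\rho$.

Take two neighboring inputs. At least half of the $m-1$ unchanged users hold the same bit $x$. Together with the changed user, they form a group of $n\ge m/2$ users. On the two inputs, this group has generating functions $P_x^n$ and $P_{1-x}P_x^{n-1}$. By the last display, each coefficient of the second is the corresponding coefficient of the first times a number in $[1-\frac\eps2,1+\frac\eps2]\subseteq[e^{-\eps},e^\eps]$. Adding the reports of the remaining users is post-processing. So $M_q$ is $(\eps,0)$-SDP.

\textit{The bound on $\psi_q$.} On a $\mathrm{Bernoulli}(\mu)$ input, $\omega^X$ equals $\omega$ with probability $\rho_\mu=\rho(1+2\mu)/4$, and equals $1$ otherwise. Thus $\psi_q(\mu)=w(\mu)^m$, where $w(\mu)=1+\rho_\mu(\omega-1)$. The parameters satisfy
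\[
q^2\le m\rho\le\tfrac{65}{64}q^2,\qquad\frac2q\le|\omega-1|\le\frac7q,\qquad\left|\frac1{w(\mu)}-1\right|\le\frac1{16}.
\]
Since $|w(\mu)|^2=1-\rho_\mu(1-\rho_\mu)|\omega-1|^2\ge e^{-2\rho|\omega-1|^2}$, we have $|\psi_q(\mu)|\ge e^{-50}$ for all $\mu$. Next, $\psi_q(\mu)=e^\zeta\psi_q(\nu)$, where
\[
\zeta=\frac{m\rho(\omega-1)}2\int_\nu^\mu\frac{ds}{w(s)},\qquad\text{so that}\qquad\tfrac{15}{16}q|\mu-\nu|\le|\zeta|\le4q|\mu-\nu|\le4.
\]
The entire function $(e^\zeta-1)/\zeta$ has no zero in the disc $|\zeta|\le4$, because $4<2\pi$. Its modulus there is therefore at least an absolute constant $c_1\in(0,1]$. We conclude that $|\psi_q(\mu)-\psi_q(\nu)|\ge\frac{15}{16}c_1e^{-50}q|\mu-\nu|$.
\end{proof}

\end{document}
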